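# A short proof that radial-basis function networks are universal approximators under relaxed conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao, Fang and Nuttle (2003) stated that a radial-basis function (RBF) network is a universal approximator whenever its activation function is continuous almost everywhere, locally essentially bounded and not a polynomial. We give a short elementary proof for every radially symmetric activation satisfying these conditions, in every dimension. The proof builds the Gaussian out of the Taylor terms of smoothed copies of the activation. The printed statement omits radial symmetry, and in that form it is false in dimension two or more. The same method determines exactly which non-radial activations are universal, so every activation for which the statement is true is covered.

*Keywords:* Universal approximation; Radial-basis function networks; Elementary proof

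## 1. Introduction

It is a classical problem to decide which activation functions make a network with one hidden layer a universal approximator. An RBF network with activation $\sigma:R^n\to R$ computes a function

$$\sum_{i=1}^N c_i\,\sigma(a_ix+\theta_i),\qquad c_i,a_i\in R,\quad \theta_i\in R^n .$$

Usually $\sigma$ is *radial*, meaning that $\sigma(x)$ depends only on the Euclidean norm $\|x\|$.

For ridge units, Leshno, Lin, Pinkus and Schocken (1993) showed under mild regularity assumptions that only polynomial activations fail. They smooth the activation by convolution and obtain monomials by differentiating in the scale parameter; see also Hornik (1993) and Pinkus (1999). Voigtlaender (2023) adapted this method to complex networks. He uses Weyl's lemma to find, for each $m$, a smoothing of the activation that the iterated Laplacian $\Delta^m$ does not annihilate.

For RBF units, Park and Sandberg (1991) treated integrable activations. A *continuous* radial activation is universal exactly when it is not a polynomial. Chen and Chen (1995) proved this for tempered activations by Fourier analysis, and Pinkus (1996) proved it without a growth condition; see the survey of Pinkus (2005). Liao, Fang and Nuttle (2003, Theorem 2) allow discontinuities and assert the following.

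> **(A)** If $\sigma:R^n\to R$ is continuous almost everywhere, locally essentially bounded and not a polynomial, then the networks approximate every continuous function on every compact set $K$ in the $L^\infty(K)$ norm.

One correction is unavoidable. If $n\ge2$ and $\sigma(x)=\sin x_1$, no network depends on $x_2$, so (A) is false as printed. We prove (A) for all radial $\sigma$, with no further hypothesis (Theorem 2). For arbitrary $\sigma$ we prove a necessary and sufficient condition, which for $n=1$ is the one in (A) (Theorem 3).

Smoothing and rescaling are borrowed from Leshno et al., and the use of a separate smoothing for each power of $\Delta$ appears in Voigtlaender. The last step, convolution with a Gaussian, is that of Weierstrass (1885). The simplification offered here is to smooth with radial kernels only and to expand at the origin only. Each Taylor term is then a multiple of a power of $\|x\|$, so the whole problem is to make one number nonzero in each even degree. A dimension count and the integral of a square do this.

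Section 2 fixes the notation and Section 3 contains the proofs. Section 4 gives examples that mark the limits of the statement, and Section 5 concludes.

## 2. Basic definitions and notations

Null sets and essential suprema refer to Lebesgue measure. "Not a polynomial" means not equal almost everywhere to a polynomial. This reading is necessary, since the indicator of the origin produces only networks that are constant almost everywhere.

We write $B_r=\{x:\|x\|\le r\}$, and $C_c^\infty$ for the smooth functions on $R^n$ with compact support. If $\sigma$ is locally integrable and $\omega\in C_c^\infty$, the convolution $\sigma*\omega(x)=\int\sigma(x-t)\omega(t)\,dt$ is smooth. Convolutions and Laplacians of radial functions are radial. For a smooth function $u$, the Taylor term of degree $k$ at the origin is, in multi-index notation,

$$T_ku(x)=\sum_{|\alpha|=k}\frac{D^\alpha u(0)}{\alpha!}\,x^\alpha .$$

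Let $\Sigma=\operatorname{span}\{\sigma(ax+\theta):a\in R,\ \theta\in R^n\}$. As in Liao et al., $\Sigma$ is *dense in* $C(K)$ if every $f\in C(K)$ is a limit of members of $\Sigma$ in $L^\infty(K)$.

Let $V$ be the set of functions on $R^n$ that are limits of members of $\Sigma$ in $L^\infty(B_r)$ for every $r$. Directly from this definition:

*$V$ is a linear space, it is closed under locally uniform limits, and $u\in V$ implies $u(ax+\theta)\in V$ for $a>0$ and $\theta\in R^n$.*

When $\sigma$ is locally bounded, these definitions and all of Section 3 may be read with suprema in place of essential suprema.

## 3. Main results

We begin with smooth functions.

**Theorem 1.** *Suppose that for each $m\ge0$ the space $V$ contains a smooth radial function $u$ with $\Delta^mu(0)\ne0$. Then $\Sigma$ is dense in $C(K)$ for every compact $K\subset R^n$.*

**Proof.** For any smooth $u\in V$, Taylor's formula gives

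$$T_ku(x)=\lim_{a\downarrow0}\,a^{-k}\Big(u(ax)-\sum_{j<k}a^j\,T_ju(x)\Big)\tag{1}$$

locally uniformly. By induction on $k$, every $T_ku$ lies in $V$, and it is radial if $u$ is.

For the function $u$ in the hypothesis, $T_{2m}u$ is thus radial and homogeneous of degree $2m$, so it equals $c\|x\|^{2m}$. Since $\Delta^mu(0)\neq0$, some derivative of order $2m$ is nonzero at the origin, and so $c\ne0$. Hence $V$ contains $\|x\|^{2m}$ for all $m$. Summing the exponential series shows that it contains the Gaussians

$$G_\lambda(x)=(\lambda/\pi)^{n/2}e^{-\lambda\|x\|^2},\qquad\lambda>0 .$$

Extend $f\in C(K)$ to a continuous function with compact support. The Riemann sums of $\int G_\lambda(x-t)f(t)\,dt$ lie in $V$, and they converge uniformly in $x$ because the integrand is uniformly continuous. So $G_\lambda*f\in V$. As $\lambda\to\infty$, $G_\lambda*f\to f$ uniformly, and therefore $f\in V$. □

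Two lemmas supply the functions $u$. The first chooses a smoothing of $\sigma$, and the second places it in $V$.

**Lemma 1.** *Let $\sigma$ be radial, locally integrable and not a polynomial. For each $m\ge0$ there is a radial $\omega\in C_c^\infty$ with $\Delta^m(\sigma*\omega)(0)>0$.*

**Proof.** Regard $\Delta$ as an operator on the smooth radial functions on $R^n$. By the mean value property its kernel consists of the constants. The kernel $N$ of $\Delta^m$ therefore has dimension at most $m$. It contains $1,\|x\|^2,\dots,\|x\|^{2m-2}$, so it is spanned by these polynomials.

Being finite-dimensional, $N$ is closed in $L^1_{\rm loc}$, and $\sigma\notin N$. The radial mollifications of $\sigma$ converge to $\sigma$ in $L^1_{\rm loc}$, so some radial $\varphi\in C_c^\infty$ satisfies

$$v:=\Delta^m(\sigma*\varphi)\not\equiv0 .$$

Choose a radial $\chi\in C_c^\infty$ with $\chi\ge0$ and $\chi v\not\equiv0$, and put $\omega=\varphi*(\chi v)$. Since $v$ is even,

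$$\Delta^m(\sigma*\omega)(0)=\big(v*(\chi v)\big)(0)=\int\chi v^2>0.\qquad\square$$

**Lemma 2.** *Let $\sigma$ be continuous almost everywhere and locally essentially bounded. Then $\sigma*\omega\in V$ for every $\omega\in C_c^\infty$.*

**Proof.** We use the oscillation estimate from Lebesgue's criterion for Riemann integrability. Fix any $r$ with $\operatorname{supp}\omega\subset B_r$. Partition $B_r$ into finitely many nonempty Borel sets $Q_i$ of diameter less than $\delta$, pick $t_i\in Q_i$, and set

$$g_\delta(x)=\sum_i\sigma(x-t_i)\int_{Q_i}\omega\ \in\Sigma .$$

We show that $g_\delta\to\sigma*\omega$ in $L^\infty(B_r)$. For this we may assume that $\sigma$ is bounded. Indeed, truncating $\sigma$ at $\pm\|\sigma\|_{L^\infty(B_{2r})}$ keeps all its continuity points, leaves $\sigma*\omega$ unchanged on $B_r$, and changes $g_\delta$ there only on a null set. (In the reading with suprema, it changes nothing on $B_r$.)

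Let $o_\delta(y)$ be the oscillation of $\sigma$ on the open ball of radius $\delta$ about $y$. This function is lower semicontinuous, hence measurable, and it is bounded independently of $\delta$. As $\delta\to0$ it tends to $0$ at each continuity point of $\sigma$. For all $x\in B_r$,

$$|g_\delta(x)-\sigma*\omega(x)|\le\sum_i\int_{Q_i}|\sigma(x-t_i)-\sigma(x-t)|\,|\omega(t)|\,dt\le\max|\omega|\int_{B_{2r}}o_\delta(y)\,dy .$$

The right side does not depend on $x$, and it tends to $0$ by dominated convergence. □

The main theorem follows at once.

**Theorem 2.** *Let $\sigma:R^n\to R$ be radial, continuous almost everywhere, locally essentially bounded and not a polynomial. For every compact $K\subset R^n$, every $f\in C(K)$ and every $\varepsilon>0$, some $g\in\Sigma$ satisfies $\|f-g\|_{L^\infty(K)}\le\varepsilon$. If $\sigma$ is locally bounded, $g$ can be chosen with $|f(x)-g(x)|\le\varepsilon$ at every $x\in K$.*

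**Proof.** Given $m$, take $\omega$ from Lemma 1. Then $u=\sigma*\omega$ is smooth and radial, $\Delta^mu(0)\ne0$, and $u\in V$ by Lemma 2. Apply Theorem 1. The last assertion is the reading with suprema. □

The argument of Liao et al. uses the Hahn–Banach and Riesz representation theorems, uniqueness of Fourier transforms of measures, and a cited result on distributions. The proof above needs none of these. It also does without the Baire category argument of Leshno et al., Weyl's lemma and the Stone–Weierstrass theorem. We have not been able to consult the proof in Pinkus (1996), whose statement covers continuous activations only, and so make no step-by-step comparison with it.

Without symmetry, non-polynomiality must be replaced by a stronger condition. For a polynomial $P(x)=\sum c_\alpha x^\alpha$, write $P(D)=\sum c_\alpha D^\alpha$. The equation $P(D)\sigma=0$ is meant in the weak sense, which amounts to $P(D)(\sigma*\omega)(0)=0$ for all $\omega\in C_c^\infty$.

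**Theorem 3.** *Let $\sigma:R^n\to R$ be continuous almost everywhere and locally essentially bounded. Then $\Sigma$ is dense in $C(K)$ for every compact $K$ if and only if no nonzero homogeneous polynomial $P$ satisfies $P(D)\sigma=0$. For $n=1$ this condition says that $\sigma$ is not a polynomial.*

**Proof.** Suppose there is no such $P$, and fix $k$. As $\omega$ ranges over $C_c^\infty$, the vectors $\big(D^\alpha(\sigma*\omega)(0)\big)_{|\alpha|=k}$ form a linear space to which no nonzero vector $(c_\alpha)$ is orthogonal. Hence every homogeneous polynomial of degree $k$ has the form $T_k(\sigma*\omega)$, and it lies in $V$ by Lemma 2 and (1). In particular $V$ contains every $\|x\|^{2m}$, and density follows as in Theorem 1.

Conversely, let $P(D)\sigma=0$ with $P=\sum_{|\alpha|=k}c_\alpha x^\alpha\neq0$. Multiplying $P$ by $x_1$ if necessary, assume $k\ge1$. By homogeneity, $P(D)g=0$ for all $g\in\Sigma$. This weak equation passes to $L^\infty(B_1)$ limits on the interior of $B_1$. If $c_\alpha\ne0$, then $P(D)x^\alpha=\alpha!\,c_\alpha\ne0$, so $x^\alpha$ is not such a limit.

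For $n=1$ the equations in question are $\sigma^{(k)}=0$, whose weak solutions are the polynomials of degree less than $k$. □

Criteria of this kind belong to the theory of translation- and dilation-invariant spaces (Pinkus, 1996), and we claim no novelty for the criterion itself. One could derive Theorem 2 from it by averaging $P^2$ over the orthogonal group and classifying the radial weak solutions of $\Delta^k\sigma=0$. Our proof of Theorem 2 avoids the criterion, the averaging and the weak solutions.

## 4. Examples

The following examples show that both qualifications in Theorem 2, on the norm and on symmetry, are needed.

### 4.1. One-dimensional example

Under essential boundedness alone, the $L^\infty(K)$ norm cannot be replaced by the pointwise supremum. Let $\sigma(x)=1$ for $|x|\le1$, let $\sigma(x)=k$ for $|x|=1+1/k!$ $(k=1,2,\dots)$, and let $\sigma(x)=0$ elsewhere. This function satisfies the hypotheses of the first assertion of Theorem 2. Any network can be written as

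$$g(x)=c_0+\sum_i c_i\,\sigma\big((x-z_i)/b_i\big),$$

where in the sum $c_i\ne0$, $b_i>0$ and the pairs $(z_i,b_i)$ are distinct.

The $i$th term is unbounded along the points $z_i+b_i+b_i/k!$. The $j$th term can be unbounded along them only if $z_j+b_j=z_i+b_i$ and, for infinitely many $k$, $b_j/b_i=l!/k!$ for some $l$. This forces $b_j=b_i$, and hence $j=i$. So $g$ is unbounded near each point $z_i+b_i$, and likewise near each $z_i-b_i$.

If $g$ is bounded on $[-1,1]$, none of these points lies in $(-1,1)$, and $g$ is constant almost everywhere on that interval. Thus $\sup_{|x|\le1}|g(x)-x|\ge1$ for every network $g$.

### 4.2. Multi-dimensional example

Let $n\ge2$, $\sigma(x)=\sin x_1$ and $K=[-1,1]^n$. This activation is smooth, bounded and not a polynomial. Every $g\in\Sigma$ is independent of $x_2$, so $\|g-x_2\|_{L^\infty(K)}\ge1$, which refutes (A).

The error lies in the proof of Theorem 1 of Liao et al. There, the identity $\sum_{|\alpha|=k}t_\alpha D^\alpha\sigma(\theta)=0$ for all $\theta$ is taken to force all $t_\alpha=0$, because there are more equations than unknowns. That inference requires the functions $D^\alpha\sigma$, $|\alpha|=k$, to be linearly independent, which is the condition of our Theorem 3.

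Nor can the Euclidean norm be replaced by an arbitrary one. The non-polynomial activation $|x_1|+\dots+|x_n|$ is annihilated by $\partial_1\partial_2$, so it is not universal.

The activations $e^{\pm\|x\|}$ in the experiments of Liao et al. are radial, so Theorem 2 applies to them. It also covers the use of (A) by Ismayilova and Ismayilov (2023, Theorem 2.2).

## 5. Conclusion

A radial activation that is continuous almost everywhere, locally essentially bounded and not a polynomial is universal for a simple reason. Its networks approximate its radial smoothings, the Taylor terms of these give every even power of $\|x\|$, and those powers give the Gaussian. In one dimension no symmetry is needed. In higher dimensions, a non-radial activation with the same regularity is universal exactly when no nonzero homogeneous differential operator with constant coefficients annihilates it.
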